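# Learning Free Fermion Distributions from Expectation Values Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free fermion state is determined by polynomially many expectation values, yet Nietner showed that its output distribution in the occupation number basis is hard to learn. We determine how hard. For $n$ modes and nearest neighbor circuits of depth $3\le d\le n^{1-\gamma}$, with any fixed $\gamma>0$, learning takes $2^{\Theta(nd\log n)}$ statistical queries of inverse polynomial tolerance. This is the cost of trying all circuits. The previous lower bound was $2^{\Omega(d)}$. At unrestricted depth we raise the lower bound from $2^{\Omega(n)}$ to $2^{\Omega(n^2/\log n)}$, which is optimal up to logarithmic factors in the exponent. Depth two is efficiently learnable. For learners that see individual samples, we base hardness at depth three on worst-case lattice problems, or alternatively on LPN. This holds even if the learned density may have total variation error $1-1/\mathrm{poly}(n)$.

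## 1 Introduction

This work concerns *free fermion distributions*, which arise when every mode of a free fermion state is measured in the occupation number basis. They coincide with the output distributions of nearest neighbor match gate circuits on a line [Val02, TD02]. They can be sampled and evaluated in polynomial time, and the underlying states can be learned efficiently if other measurement bases are available [AG23, BMEL24]. Aaronson and Grewal [AG23] asked whether occupation number measurements alone suffice to learn the distribution.

Nietner [Nie23] gave a negative answer for circuits that need not preserve particle number, by adapting the parity embedding of [HIN+22]. That work has two main results. First, learning from statistical queries takes $\Omega(2^{n/3})$ queries at linear depth. By padding it takes $2^{\Omega(d)}$ queries at depth $d\le n$, which is superpolynomial once $d=\omega(\log n)$. Second, under the learning parities with noise (LPN) assumption, the density cannot be learned efficiently from samples at depth $n^{\Omega(1)}$. Constant depth is reached there only with non-local gates.

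We know of no published improvement of these bounds. The statistical query bounds of [NIS+23, SHHA25, Wes26] concern universal random circuits or random matrices on the full Hilbert space, and do not apply to free fermions.

An embedding of the $2^n$ parities cannot give a lower bound above $2^n$. A circuit of depth $d$, however, has $\Theta(nd)$ continuous parameters. We show that a constant fraction of them can be hidden at once, each with $\Omega(\log n)$ bits of precision.

### 1.1 Our Contribution

Throughout, $n$ is the number of modes, and depth refers to nearest neighbor gates on an open line. Our main result concerns learning from empirical expectation values of inverse polynomial accuracy, to any fixed total variation error below one.

**Informal Theorem 1:** (C.f. Corollaries 2 and 4) *Learning free fermion distributions of depth $d$ from empirical expectation values has the following query complexity.*

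| Depth | Lower bound of [Nie23] | This work |
|---|---|---|
| $d\le2$ | none | $O(n)$ |
| $3\le d\le n^{1-\gamma}$ | $2^{\Omega(d)}$ | $2^{\Theta(nd\log n)}$ |
| unrestricted | $2^{\Omega(n)}$ | between $2^{\Omega(n^2/\log n)}$ and $2^{O(n^2\log n)}$ |

The lower bounds are unconditional and hold for every representation of the output. Already at depth three the bound exceeds the number $2^n$ of outcomes. This is possible because the individual probabilities are far smaller than the tolerance.

Our second result concerns learners that see individual samples.

**Informal Theorem 2:** (C.f. Corollary 3) *Suppose that the density of depth-three free fermion distributions can be learned efficiently from samples, even with error $1-1/\mathrm{poly}(n)$ and success probability $1/\mathrm{poly}(n)$. Then worst-case lattice problems with near-linear approximation factors have efficient quantum algorithms, and LPN is easy.*

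Compared with [Nie23], the depth is optimal, the error is almost maximal, and a worst-case assumption suffices.

The first theorem also sharpens the separation between quantum and classical data. At depth $d$ the covariance matrix is banded and has $O(nd)$ nonzero entries. Estimates of these entries to inverse polynomial accuracy determine the state to small trace distance [BMEL24].

**Corollary 1:** (Information Separation) *For $3\le d\le n^{1-\gamma}$, the output distribution can be learned from $q=\Theta(nd)$ expectation values of the state, but requires $2^{\Theta(q\log q)}$ expectation values of the distribution.*

The separation in [Nie23] was $q$ against $2^{\Omega(\sqrt q)}$.

Our hard instances use gate teleportation [GC99] to carry $k=\Theta(d)$ Majorana modes around a ring of hidden rotations. The resulting distributions are orthogonal determinantal point processes in the terminology of [Poi24]. We analyze them with the pairwise correlation method [BFJ+94, FGR+17], in the average-case setting of [NIS+23]. The main difficulty is that a correlation is a trace over exponentially many many-particle states. We insert fixed beam splitters along an expander graph, so that a wrongly guessed rotation reduces the correlation in all particle number sectors at once.

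For $k=2$ the density is a cosine of a hidden linear form. Such cosines were studied for the dihedral hidden subgroup problem in [EH00] and related to lattice problems in [SZB21]. Hiding noisy parities in a one-dimensional model goes back to [MR05].

## 2 Preliminaries

We first recall the learning model and then the facts about match gates that we use. Logarithms are natural. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1 Distribution Learning

Outcomes are strings $z\in\{\pm1\}^n$, and $\chi_S(z)=\prod_{i\in S}z_i$. We write $P[\phi]=\mathbf E_{z\sim P}\,\phi(z)$. The total variation distance satisfies $1-\mathrm d_{\rm TV}(P,Q)=\sum_z\min(P(z),Q(z))$. The fidelity $F(P,Q)=\sum_z\sqrt{P(z)Q(z)}$ is multiplicative under products.

**Definition 1:** (Oracles and representations) The oracle $\mathtt{Sample}(P)$ returns independent samples from $P$. On input $\phi:\{\pm1\}^n\to[-1,1]$, the oracle $\mathtt{Stat}_\tau(P)$ returns an arbitrary number within $\tau$ of $P[\phi]$. A *generator* for $Q$ samples from $Q$. An *evaluator* for $Q$ computes $z\mapsto Q(z)$.

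To *$(\epsilon,\delta)$-learn* a class is to output, for every $P$ in the class and with probability at least $1-\delta$, a representation of a distribution $Q$ with $\mathrm d_{\rm TV}(P,Q)<\epsilon$. Our lower bounds hold for an easier task.

**Problem 1:** ($\beta$-weak learning) Let $\mu$ be a known probability measure on distributions. Given an oracle for $P\sim\mu$, output a representation of a distribution $Q$ with $\mathrm d_{\rm TV}(P,Q)\le1-\beta$. The learner must succeed with probability at least $\beta$, where the probability includes the choice of $P$.

An $(\epsilon,\delta)$-learner solves this problem for every $\mu$ on its class, with $\beta=\min(1-\epsilon,1-\delta)$.

### 2.2 Free Fermion and Match Gate Distributions

A *match gate* is a two-qubit gate that acts, up to a global phase, by one element of $\mathrm{SU}(2)$ on $\mathrm{span}\{|00\rangle,|11\rangle\}$ and by another on $\mathrm{span}\{|01\rangle,|10\rangle\}$.

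**Definition 2:** (Match gate distributions) $\mathcal M(n,d)$ is the set of output distributions of nearest neighbor match gate circuits of depth at most $d$ on a line of $n$ qubits, with input $|0^n\rangle$.

Qubit $j$ carries the Majorana operators $a_j=Z_1\cdots Z_{j-1}X_j$ and $b_j=Z_1\cdots Z_{j-1}Y_j$. The antisymmetric covariance matrix has entries $\Gamma(\xi,\xi')=-i\langle\xi\xi'\rangle$ for distinct Majoranas $\xi,\xi'$. In the input state, $\Gamma(a_j,b_j)=1$ and all other pairs are uncorrelated. We use two standard facts [TD02, Bra05, JM08].

**(F1)** A match gate circuit acts by $\Gamma\mapsto R\Gamma R^T$ with $R\in\mathrm{SO}(2n)$. Any element of $\mathrm{SO}(2k)$ acting on the Majoranas of $k\ge2$ consecutive qubits can be implemented on those qubits in depth $8k$, and by a single gate if $k=2$. The depth bound comes from Givens elimination, which uses at most $4k$ layers of rotations in adjacent coordinate planes, each costing two layers of gates. In particular $\mathcal M(n,d)\subseteq\mathcal M(n,8n)$ for all $d$.

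**(F2)** By Wick's theorem,
$$P(z)=2^{-n}\sum_{S\subseteq[n]}\chi_S(z)\,\mathrm{Pf}(\Gamma|_S),$$
where $\Gamma|_S$ is the restriction to $(a_j,b_j)_{j\in S}$. If all entries $\Gamma(a_i,a_j)$ and $\Gamma(b_i,b_j)$ vanish, and $W_{ij}=\Gamma(a_i,b_j)$, then $\mathrm{Pf}(\Gamma|_S)=\det W_{S,S}$. In that case
$$P(z)=2^{-n}\det\big(I+\mathrm{diag}(z)W\big).\tag{1}$$

## 3 Results

Both hardness results use the following family.

**Definition 3:** (Ring distribution) Let $k\ge2$ be even, let $L\ge2$, and let $G=(G_1,\dots,G_L)\in\mathrm{SO}(k)^L$. For $z=(z_1,\dots,z_L)$ with $z_j\in\{\pm1\}^k$, put $D_j=\mathrm{diag}(z_j)$ and
$$R_G(z)=D_1G_1\cdots D_LG_L,\qquad P_G(z)=2^{-kL}\det\big(I+R_G(z)\big).$$
The reference distribution $U$ is uniform on the strings whose entries multiply to $+1$. Equivalently, $U(z)=2^{-kL}(1+\det R_G(z))$.

Lemma 8 will show that $P_G$ is a match gate distribution of depth $O(k)$. We first check that it is typically not close to $U$. We use the elementary inequality
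$$\tfrac12\big(\sqrt{1+t}+\sqrt{1-t}\big)\le1-t^2/8\qquad(|t|\le1).\tag{2}$$

**Lemma 1:** *If some $G_j$ is Haar random and independent of the others, then $\mathbf E\,F(P_G,U)\le15/16$.*

*Proof.* For $z$ in the support of $U$, the matrix $-R_G(z)$ is Haar random in $\mathrm{SO}(k)$. Hence $\mathbf E F=\mathbf E\sqrt{\det(I-R)/2}$ for Haar random $R\in\mathrm{SO}(k)$.

We use the recursion of [BHNY08]. Let $R$ be uniform on one component of $\mathrm O(s)$, with $s\ge2$. Put $v=Re_1$ and $w=e_1-v$. The reflection $H=I-ww^T/(1-v_1)$ exchanges $v$ and $e_1$, so $HR=1\oplus R'$. Here $R'$ is independent of $v$ and uniform on the component of $\mathrm O(s-1)$ with the opposite determinant. Since $w_1=1-v_1$,
$$\det(I-R)=-\det\Big(\big(0\oplus(I-R')\big)-\frac{ww^T}{1-v_1}\Big)=(1-v_1)\det(I-R').$$

As $k$ is even, the recursion ends at the $1\times1$ matrix $-1$. Thus $\det(I-R)/2$ is a product of independent nonnegative factors of mean one, indexed by $s=2,\dots,k$. The square root of each has mean at most one. The factor for $s=2$ is $1-\cos\omega$ with $\omega$ uniform, and by (2) its square root has mean at most $15/16$. ∎

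Products of independent rings therefore have small fidelity with the product reference. In that situation even a very poor hypothesis yields a test.

**Lemma 2:** *Let $P,Q,U$ be any distributions with $F(P,U)\le\beta^2/8$ and $\mathrm d_{\rm TV}(P,Q)\le1-\beta$. Let $\phi_Q$ be the indicator of $\{z:Q(z)>4U(z)/\beta\}$. Then $P[\phi_Q]-U[\phi_Q]\ge\beta/2$.*

*Proof.* Since $Q$ has total mass one, $U[\phi_Q]\le\beta/4$. Where $\phi_Q=0$ we have $\min(P,Q)\le\sqrt{4PU/\beta}$. Therefore
$$\beta\le\sum_z\min(P(z),Q(z))\le P[\phi_Q]+\sqrt{4/\beta}\,F(P,U)\le P[\phi_Q]+\beta/4.\qquad∎$$

### 3.1 Statistical Query Lower Bound

For $R\in\mathrm O(k)$, let $\Lambda(R)$ be the matrix indexed by the nonempty proper subsets of $[k]$, with entry $\det R_{S,T}$ if $|S|=|T|$ and zero otherwise. By Cauchy–Binet, $\Lambda$ is an orthogonal representation. Define the entrywise product
$$A(R,R')=\Lambda(R)\circ\Lambda(R').$$
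It is a submatrix of $\Lambda(R)\otimes\Lambda(R')$, so $\|A(R,R')\|\le1$.

Let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform measure on $\{\pm1\}^{kL}$, and put $f_G=2^{kL}(P_G-U)$. Then $P_G[\phi]-U[\phi]=\langle\phi,f_G\rangle$.

**Lemma 3:** (Correlations) $\langle f_G,f_{G'}\rangle=\mathrm{tr}\big(A(G_1,G_1')\cdots A(G_L,G_L')\big)$.

*Proof.* Expanding in principal minors gives $\det(I+R)=1+\det R+\mathrm{tr}\,\Lambda(R)$. The matrix $\Lambda(D_j)$ is diagonal with entries $\chi_S(z_j)$. So, with $S_{L+1}=S_1$,
$$f_G(z)=\mathrm{tr}\,\Lambda(R_G(z))=\sum_{S_1,\dots,S_L}\ \prod_{j=1}^L\chi_{S_j}(z_j)\,\Lambda(G_j)_{S_j,S_{j+1}}.$$
This is the Fourier expansion of $f_G$, and the claim is Parseval's identity. ∎

For $1\le r\le k-1$, let $u_r$ be the unit vector proportional to the indicator of the $r$-subsets. Let $\Pi$ be the orthogonal projector onto the span of the $u_r$. We now choose the publicly known layers of the ring. The first kind damps everything outside the range of $\Pi$. The second kind lets us bound a trace by an operator norm without losing a factor $2^k$.

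**Lemma 4:** (Public layers) *There are absolute constants $h\in\mathbb N$ and $\lambda\in(0,1)$ such that for every even $k$ the following hold.*

1. *There are $H_1,\dots,H_h\in\mathrm{SO}(k)$ such that $M=A(H_1,H_1)\cdots A(H_h,H_h)$ satisfies $M\Pi=\Pi M=\Pi$ and $\|M-\Pi\|\le\lambda$.*
2. *There is $V\in\mathrm{SO}(k)$ with $\|A(V,V)\|_F^2\le k^3$.*

*Proof.* For the first part we use three known results.

- There are constants $D,g>0$ such that for every even $k$ some graph on $[k]$ has maximum degree at most $D$ and second smallest Laplacian eigenvalue at least $g$ (see [HLW06]).
- On every connected graph, the interchange process and the random walk have the same spectral gap [CLR10, Theorem 1.1].
- Let $K_e$ be orthogonal projectors, each commuting with all but at most $\nu$ of the others. Suppose that $\sum_eK_e\ge\zeta$ on the orthogonal complement of its kernel. Then $\prod_e(I-K_e)$, in any order, has norm at most $(1+\zeta/\nu^2)^{-1/2}$ on that complement. This is the detectability lemma [AAV16, Lemma 2 and Corollary 3].

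Take a graph as in the first item, and split its edges greedily into $h=2D$ possibly empty matchings. Let $H_c$ rotate by $\pi/4$ in the coordinate plane of each edge of matching $c$. For an edge $e$, let $T_e$ act on subsets by exchanging the endpoints of $e$, and put $K_e=(I-T_e)/2$.

The squared minors of $H_c$ factor over its $2\times2$ blocks. Within a block they equal $1/2$ in size one, and $1$ in sizes zero and two. Hence $A(H_c,H_c)$ is the product of $(I+T_e)/2$ over matching $c$, and $M=\prod_e(I-K_e)$. Every factor is symmetric and fixes every $u_r$, so $M\Pi=\Pi M=\Pi$.

On $r$-subsets, $\sum_e(T_e-I)$ generates a quotient of the interchange process. Thus $\sum_eK_e$ vanishes on the range of $\Pi$ and is at least $g/2$ on its orthogonal complement. Projectors of disjoint edges commute, so we may take $\nu=2D$. This gives $\lambda=(1+g/(8D^2))^{-1/2}$.

For the second part, let $V$ be Haar random and fix $1\le r<k$. All squared $r\times r$ minors of $V$ are distributed like one variable $\xi$. By Cauchy–Binet, $\mathbf E\xi=1/\binom kr$.

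Let $Y$ be a standard Gaussian $k\times r$ matrix with top square block $Y_0$. The matrix $Y(Y^TY)^{-1/2}$ is distributed like $r$ columns of $V$ and is independent of $Y^TY$. So $(\det Y_0)^2$ is distributed like $\xi\cdot\det(Y^TY)$ with independent factors. By Gram–Schmidt, it is also a product of independent chi-squared variables with $1,\dots,r$ degrees of freedom.

The ratio $\mathbf EX^2/(\mathbf EX)^2$ is at least one and is multiplicative over independent factors. Therefore
$$\binom kr^2\,\mathbf E\xi^2\le\prod_{i=1}^r\Big(1+\frac2i\Big)=\frac{(r+1)(r+2)}2\le k^2.$$
Summing over $r$ gives $\mathbf E\|A(V,V)\|_F^2\le k^3$, so a suitable $V$ exists. ∎

We measure how far $R\in\mathrm{SO}(k)$ is from being diagonal by
$$\Delta(R)=\frac1k\sum_{i\ne j}R_{ij}^2=\frac1k\sum_i(1-R_{ii}^2).$$

**Lemma 5:** (Hidden layers) *Let $c_0=(1-\lambda)^2/4$. For all $O,O'\in\mathrm{SO}(k)$,*
$$\|M\,A(O,O')\,M\|\le\exp\big(-c_0\,\Delta(O^TO')\big).$$

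*Proof.* Write $A=A(O,O')$ and $R=O^TO'$. Since $A$ preserves the size of subsets, $\Pi A\Pi$ is diagonal in the vectors $u_r$. Its entries are
$$u_r^TAu_r=\binom kr^{-1}\sum_{|S|=|T|=r}\det O_{S,T}\det O'_{S,T}=\mathop{\mathbf E}_{|S|=r}\det R_{S,S}.$$

Complementary principal minors of $R\in\mathrm{SO}(k)$ are equal, so we may assume $r\le k/2$. For every $i\in S$, Hadamard's inequality gives
$$(\det R_{S,S})^2\le\sum_{j\in S}R_{ij}^2=1-\sum_{j\notin S}R_{ij}^2.$$
Choose $i$ uniformly in $S$. Then $i$ is uniform in $[k]$, and given $i$, each $j\ne i$ lies outside $S$ with probability $(k-r)/(k-1)\ge1/2$. Hence $\mathbf E(\det R_{S,S})^2\le1-\Delta(R)/2$, and so $\|\Pi A\Pi\|\le1-\Delta(R)/4$.

We finish with a variant of the expander decomposition of [RV05]. Put $J=\lambda I+(1-\lambda)\Pi$ and $C=\Pi+(M-\Pi)/\lambda$. By Lemma 4, $\|C\|\le1$ and $M=CJ=JC$. Thus
$$\|MAM\|\le\|JAJ\|\le\lambda^2+2\lambda(1-\lambda)+(1-\lambda)^2\|\Pi A\Pi\|\le1-c_0\Delta(R).\qquad∎$$

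The next lemma shows that guessing most of the hidden layers well is very unlikely.

**Lemma 6:** *For independent Haar random $R_1,\dots,R_m\in\mathrm{SO}(k)$ and $t>0$,*
$$\mathbf{Pr}\Big[\sum_{j}\Delta(R_j)\le t\Big]\le\big(2^{15}t/m\big)^{k^2m/32}.$$

*Proof.* We may assume $2^{15}t<m$. Put $\alpha=2t/m$.

For a uniform unit vector $v\in\mathbb R^s$, the variable $1-v_1^2$ has density proportional to $x^{(s-3)/2}(1-x)^{-1/2}$ on $(0,1)$. Rescaling the integral shows that $\mathbf{Pr}[1-v_1^2\le y]\le y^{(s-1)/2}$ for $0\le y\le1$.

Let $R$ be Haar random and let $i\le k/2$. Given the earlier rows, row $i$ is a uniform unit vector in a subspace of dimension at least $k/2+1$. The projection of $e_i$ onto that subspace has length at most one. So the event $1-R_{ii}^2\le4\alpha$ has conditional probability at most $(4\alpha)^{k/4}$.

If $\Delta(R)\le\alpha$, this event fails for at most $k/4$ rows, so it holds for at least $k/4$ of the first $k/2$ rows. A union bound over the set of such rows gives
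$$\mathbf{Pr}[\Delta(R)\le\alpha]\le2^{k/2}(4\alpha)^{k^2/16}\le(64\alpha)^{k^2/16}.$$

Finally, $\sum_j\Delta(R_j)\le t$ forces $\Delta(R_j)\le\alpha$ for at least $m/2$ indices. This has probability at most $2^m(64\alpha)^{k^2m/32}$. The claim follows from $2^m\le256^{k^2m/32}$. ∎

**Definition 4:** (Hidden ring) Let $H$ stand for the list $H_1,\dots,H_h$. For $O\in\mathrm{SO}(k)^m$ put
$$G(O)=(V,V,\ H,O_1,H,\ H,O_2,H,\ \dots,\ H,O_m,H).$$
This list has length $L=2+(2h+1)m$. A *random hidden ring* is $P_{G(O)}$ with independent Haar random $O_1,\dots,O_m$.

**Lemma 7:** (Single query) *Let $\sigma\in(0,1)$ and $t=c_0^{-1}\log(2k^3/\sigma^2)$. For every query $\phi$, a random hidden ring $P$ satisfies*
$$\mathbf{Pr}\big[\,|P[\phi]-U[\phi]|>\sigma\big]\le p(\sigma):=\frac{4k^3}{\sigma^2}\Big(\frac{2^{15}t}m\Big)^{k^2m/32}.$$

*Proof.* Write $f_O=f_{G(O)}$. Lemmas 3–5 and the inequality $|\mathrm{tr}(A^2X)|\le\|A\|_F^2\|X\|$ give
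$$|\langle f_O,f_{O'}\rangle|\le k^3\exp\Big(-c_0\sum_j\Delta(O_j^TO_j')\Big).\tag{3}$$

Let $E=\{O:\langle\phi,f_O\rangle>\sigma\}$, and suppose that $\mathbf{Pr}[E]>0$. Let $\bar f=\mathbf E[f_O\mid E]$. Since $\langle\phi,\phi\rangle\le1$, Cauchy–Schwarz gives $\sigma^2\le\langle\bar f,\bar f\rangle$. The right side is the mean of $\langle f_O,f_{O'}\rangle$ for independent $O,O'$ conditioned on $E$.

Let $s$ be the bound in Lemma 6. For fixed $O$, Haar invariance shows that the sum in (3) is at most $t$ with conditional probability at most $s/\mathbf{Pr}[E]$. Hence
$$\sigma^2\le k^3e^{-c_0t}+\frac{k^3s}{\mathbf{Pr}[E]}=\frac{\sigma^2}2+\frac{k^3s}{\mathbf{Pr}[E]}.$$
So $\mathbf{Pr}[E]\le2k^3s/\sigma^2$. Applying the same argument to $-\phi$ completes the proof. ∎

It remains to fold the ring onto a line.

**Lemma 8:** (Embedding) *Up to a reordering of $z_1,\dots,z_L$ that does not depend on $G$, we have $P_G\in\mathcal M(kL,24k)$. For $k=2$ we have $P_G\in\mathcal M(2L,3)$.*

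*Proof.* Divide the line into $L$ cells of $k$ qubits. Each half of a cell has $k$ Majorana positions. Let $\Theta$ be the following rearrangement within the cells. In odd cells it moves the $a$'s, in order, to the left half and the $b$'s to the right half. In even cells it does the opposite. These two permutations differ by $k$ transpositions and so have the same sign. If that sign is negative, $\Theta$ also negates the first $a$ of every cell. Then $\Theta$ acts on each cell by an element of $\mathrm{SO}(2k)$.

The circuit has three stages.

1. In each cell $c$, rotate the $a$'s by some $W_c\in\mathrm{SO}(k)$, and then apply $\Theta$.
2. For every $c<L$, exchange the right half of cell $c$ with the left half of cell $c+1$. This is an even permutation of Majoranas.
3. Apply $\Theta^{-1}$.

Each stage acts on disjoint intervals of $k$ qubits, so (F1) gives the stated depths.

The exchanges, conjugated by $\Theta$, swap the $b$'s of the cells $(1,2),(3,4),\dots$ and the $a$'s of the cells $(2,3),(4,5),\dots$. The extra signs cancel. Hence (1) applies. The matrix $W$ arises from $\bigoplus_cW_c$ by permuting block rows with $(2\,3)(4\,5)\cdots$ and block columns with $(1\,2)(3\,4)\cdots$. Its nonzero blocks follow the single cycle
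$$1\to2\to4\to\cdots\to5\to3\to1.$$

Renumber the cells along this cycle. The blocks $W_{j,j+1}$ are then arbitrary elements of $\mathrm{SO}(k)$. Block elimination gives
$$\det(I+\mathrm{diag}(z)W)=\det\big(I+(-1)^{L-1}D_1W_{1,2}\cdots D_LW_{L,1}\big).$$
Since $-I\in\mathrm{SO}(k)$, the sign can be absorbed into one block. ∎

Together, these lemmas give the main lower bound.

**Corollary 2:** (Formal version of the lower bound in Informal Theorem 1) *There is an absolute constant $c>0$ such that the following holds. Let $\beta,\tau\in(0,1)$, and put*
$$N=\frac n{\log(e/\beta)},\qquad\ell=\log\frac{2n}{\beta\tau}.$$
*If $3\le d\le cN/\ell$, then there is a measure $\mu$ on $\mathcal M(n,d)$ for which $\beta$-weak learning from $\mathtt{Stat}_\tau$, in any representation, requires at least*
$$\Big(\frac N{d\,\ell}\Big)^{cNd}$$
*queries.*

*Proof.* All implicit constants below are absolute and independent of $c$, once $c$ is small enough.

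Let $B=\lceil16\log(32/\beta^3)\rceil$. Let $k$ be the largest positive even number with $24k\le d$, or $k=2$ if there is none. Then $d/48\le k\le d$. Let $m$ be the largest integer with $Bk(2+(2h+1)m)\le n$. Since $N/d\ge\ell/c$ is large, $m=\Theta(N/d)$.

Let $P\sim\mu$ be a product of $B$ independent random hidden rings, padded with idle qubits. By Lemma 8, $P\in\mathcal M(n,d)$. Let $\bar U$ be $U^{\otimes B}$ with the same padding. Lemma 1 gives $\mathbf EF(P,\bar U)\le\beta^3/32$, so by Markov's inequality
$$\mathbf{Pr}[F(P,\bar U)>\beta^2/8]\le\beta/4.\tag{4}$$

Put $\tau_0=\beta\tau/4$ and fix a query $\phi$. Replace the rings by $U$ one at a time. This writes $P[\phi]-\bar U[\phi]$ as a sum of $B$ terms $P^{(i)}[\phi_i]-U[\phi_i]$. Here $\phi_i$ is an average of $\phi$ over the other blocks, so it is bounded by one and independent of the $i$-th ring $P^{(i)}$. By Lemma 7,
$$\mathbf{Pr}\big[\,|P[\phi]-\bar U[\phi]|>\tau_0\big]\le p_*:=B\,p(\tau_0/B).\tag{5}$$

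Let the oracle answer $\bar U[\phi]$ whenever this is valid, and $P[\phi]$ otherwise. Fix the random choices of a learner that makes at most $q$ queries. Consider its run when every answer is $\bar U[\phi]$. This run has queries $\phi_1,\dots,\phi_q$ and possibly outputs a distribution $Q$. None of these depend on $P$.

Suppose that the learner succeeds on $P$ and that the event in (4) does not occur. If the actual run deviates from the one above, then the event in (5) occurs for one of the $q$ queries. Otherwise the learner outputs $Q$, and by Lemma 2 the event in (5) occurs for $\phi_Q$. Averaging over the learner's choices gives
$$\beta\le\beta/4+(q+1)p_*.$$

Finally, put $x=N/(d\ell)\ge1/c$. Since $k,B\le n$, the parameter $t$ of Lemma 7 is $O(\ell)$. Also $m=\Theta(x\ell)$ and $k^2m=\Theta(Nd)$. Therefore
$$q+1\ge\frac{3\beta}{4p_*}\ge e^{-O(\ell)}\,\big(\Omega(x)\big)^{\Omega(Nd)}.$$
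As $\ell\le cN$ and $x\ge1/c$, this gives $q\ge x^{cNd}$ for sufficiently small $c$. ∎

### 3.2 Hardness for Learning from Samples

For the sample oracle we take $k=2$ and $L=m+1$. Let $G_j$ be the rotation by an angle $\theta_j$, and put
$$x_j=\prod_{i\le j}z_{i,1}z_{i,2},\qquad y=\prod_{j=1}^Lz_{j,1}.$$
Under $U$ we have $x_L=1$, while $(x_1,\dots,x_m,y)$ is uniform.

The matrix $D_j$ is $z_{j,1}$ times either the identity or $\mathrm{diag}(1,-1)$. Moving the latter past a rotation reverses the angle. So on the support of $U$, the matrix $R_G(z)$ is $y$ times the rotation by $x\cdot\theta$. Off the support it is a reflection, and $P_G(z)=0$. Hence $P_G(z)=U(z)(1+y\cos(x\cdot\theta))$. We add a damping parameter.

**Definition 5:** (Damped ring) For $\rho\in(0,1]$ and $\theta\in(\mathbb R/2\pi\mathbb Z)^{m+1}$, let
$$P^\rho_\theta(z)=U(z)\big(1+\rho\,y\cos(x\cdot\theta)\big).$$
Let $\mu^\rho_{m,B}$ be the law of a product of $B$ damped rings with independent uniform angles. It lives on $n=2B(m+1)$ bits.

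Our two assumptions have a common form.

**Definition 6:** (Noisy linear source) A *$\rho$-source* emits independent pairs $(u,v)$ with $u$ uniform in $\{0,1\}^m$ and $v=u\cdot s+e\bmod1$. Here $s\in\mathbb R^m$ is fixed, and $e$ is independent noise with $\mathbf E\exp(2\pi ie)=\rho$. In a *null source*, $v$ is instead independent of $u$ and satisfies $\mathbf E\exp(2\pi iv)=0$.

**Conjecture 1:** (Worst-case lattice hardness) *No polynomial-time quantum algorithm approximates the shortest vector length (GapSVP) within $\tilde O(\kappa)$ on all lattices of dimension $\kappa$.*

**Conjecture 2:** (LPN) *For some constant $\eta\in(0,1/2)$, no polynomial-time algorithm learns parities from uniform examples with noise rate $\eta$.*

Either conjecture gives a constant $\rho$ for which $\rho$-sources cannot be efficiently distinguished from null sources with inverse polynomial advantage.

For Conjecture 1 we use learning with errors (LWE) [Reg09]. Its samples are $(r,\ r\cdot s'/K+e\bmod1)$, with $r$ uniform in $\mathbb Z_K^\kappa$ and $e$ of density proportional to $\exp(-\pi e^2/\alpha^2)$. For $\alpha\in(0,1)$ and any polynomial modulus $K$ with $\alpha K>2\sqrt\kappa$, GapSVP with factor $\tilde O(\kappa/\alpha)$ reduces in quantum polynomial time to distinguishing such samples from uniform ones [PRS17]. Take $\alpha=1/4$, and let $K$ be the least power of two above $\kappa$. Let $u$ list the binary digits of $r$. This is a $\rho$-source with $m=\kappa\log_2K$ and $\rho=e^{-\pi/16}$. Uniform samples give a null source.

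For Conjecture 2, dividing the labels by two gives a $(1-2\eta)$-source, and uniform labels give a null source. Distinguishing these is polynomially equivalent to LPN [BFKL93, KSS10].

**Lemma 9:** (Sample reduction) *There is an efficient transformation that maps every $\rho$-source to $\mathtt{Sample}(P)$ with $P\sim\mu^\rho_{m,B}$, and every null source to $\mathtt{Sample}(U^{\otimes B})$.*

*Proof.* First let $B=1$. Draw a uniform $\theta'$ once. Given $(u,v)$, put $x_j=1-2u_j$ for $j\le m$, and $x_L=1$. Draw $y\in\{\pm1\}$ with mean $\cos(2\pi v+x\cdot\theta')$. Output a uniform $z$ consistent with $(x,y)$. To do so, choose the $z_{j,1}$ uniformly subject to having product $y$, and set $z_{j,2}=z_{j,1}x_{j-1}x_j$ with $x_0=1$.

We have $2\pi\,u\cdot s=x\cdot\theta^0$ for $\theta^0=\pi(-s_1,\dots,-s_m,\sum_js_j)$. So a $\rho$-source gives
$$\mathbf E[y\mid x]=\rho\cos\big(x\cdot(\theta^0+\theta')\big),$$
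and $\theta^0+\theta'$ is uniform for every $s$. A null source gives $\mathbf E[y\mid x]=0$.

For general $B$, use an independent $\theta'$ and fresh pairs in each block. ∎

**Lemma 10:** *Let $B\ge16\rho^{-2}\log(32/\beta^3)$. Suppose that $\mu^\rho_{m,B}$ can be $\beta$-weakly learned from samples with respect to an evaluator, where learner and evaluator run in time $T$. Then $\rho$-sources can be distinguished from null sources with advantage $\beta/4$ in time $\mathrm{poly}(T,n,1/\beta)$.*

*Proof.* Run the learner on the samples from Lemma 9. Use its output to compute the test $\phi_Q$ of Lemma 2, with reference $U^{\otimes B}$. If a computation exceeds its time bound or returns no number, set the test to zero.

Estimate the mean of the test on fresh transformed samples, and also on samples from $U^{\otimes B}$. With $\mathrm{poly}(1/\beta)$ samples, both estimates have error at most $\beta/10$, except with probability $\beta/8$. Accept if the first exceeds the second by at least $\beta/4$.

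For a null source the two means agree, whatever the learner outputs. We then accept with probability at most $\beta/8$.

For a $\rho$-source, (2) gives $\mathbf EF(P,U^{\otimes B})\le(1-\rho^2/16)^B\le\beta^3/32$. So with probability at least $3\beta/4$, the learner succeeds and $F(P,U^{\otimes B})\le\beta^2/8$. By Lemma 2 the first mean then exceeds the second by at least $\beta/2$. We therefore accept with probability at least $5\beta/8$.

The advantage is at least $\beta/2$. Rounding all real numbers to $O(\log(Tn/\beta))$ bits changes it by less than $\beta/4$. ∎

Damping costs no additional depth.

**Lemma 11:** *With the ordering of Lemma 8, $P^\rho_\theta\in\mathcal M(2m+2,3)$.*

*Proof.* In one cell, begin stage 1 of Lemma 8 with a rotation of the $(a_1,b_2)$ plane by the angle $\arccos\rho$. That stage is still a single gate. The $a$–$b$ block of the cell's covariance matrix is multiplied by $\rho$, while the Pfaffian of the whole $4\times4$ matrix is unchanged.

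Number the cells along the ring. The final covariance matrix is a direct sum of $4\times4$ blocks, where block $j$ involves the $a$'s of cell $j$ and the $b$'s of cell $j+1$. For $S=(S_1,\dots,S_L)$, the coefficient $\mathrm{Pf}(\Gamma|_S)$ factors over these blocks, up to a sign that depends only on $S$.

The factor of an unmodified block vanishes unless $|S_j|=|S_{j+1}|$. There are $L-1$ such blocks, so all $|S_j|$ must agree. If the common size is zero or two, the coefficient is unchanged, and these two terms sum to $U$. If it is one, the coefficient is multiplied by $\rho$. By (F2), the distribution is $U+\rho(P_G-U)=P_\theta^\rho$. ∎

For constant $\rho$ and inverse polynomial $\beta$, the choice $B=m$ satisfies the condition of Lemma 10 for all large $m$. Lemmas 9–11 then give the following.

**Corollary 3:** (Formal version of Informal Theorem 2) *Assume Conjecture 1 or Conjecture 2. There is a constant $\rho>0$ such that the measure $\mu^\rho_{m,m}$ on $\mathcal M(n,3)$, with $n=2m(m+1)$, has the following property. For no constant $C>0$ can it be $n^{-C}$-weakly learned from samples in polynomial time with respect to a polynomial-time evaluator.*

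The probabilities of a given free fermion state can be computed efficiently. So it is also hard to find any such state whose output distribution is within $1-n^{-C}$ of the target.

### 3.3 Matching Upper Bounds

We now show that neither the exponent nor the depth can be improved. The first lemma is the standard minimum distance estimate over a net.

**Lemma 12:** (Exhaustive search) *Let $d'=\min(d,8n)$. The class $\mathcal M(n,d)$ can be learned to error $\epsilon$ with $\exp(O(nd'\log(n/\epsilon)))$ queries of tolerance $\tau\le\epsilon/4$.*

*Proof.* By (F1) it suffices to consider depth $d'$. There are at most $2^{nd'}$ gate layouts, each with at most $nd'$ gates. Approximate every gate to within $\epsilon/(8nd')$ from a net of size $\mathrm{poly}(n/\epsilon)$. This gives $\exp(O(nd'\log(n/\epsilon)))$ candidate distributions $P_i$. One of them, $P_*$, is within $\epsilon/8$ of the target.

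Query the indicators of all sets $\{z:P_i(z)>P_j(z)\}$. Output the candidate whose largest discrepancy from the answers is smallest. The discrepancy of $P_*$ is at most $\epsilon/8+\tau$, so the output is within $2(\epsilon/8+\tau)$ of $P_*$. The total error is at most $3\epsilon/8+2\tau<\epsilon$. ∎

**Lemma 13:** (Depth two) *The class $\mathcal M(n,2)$ can be learned to error $\epsilon$ in polynomial time with $8n$ queries of tolerance $\tau=\epsilon/(5n)$, with respect to both a generator and an evaluator. Hence it is also efficiently learnable from samples.*

*Proof.* Let $p_i=z_1\cdots z_i$, with $p_{-1}=p_0=1$. Consider a cut after qubit $i$ that no gate of the second layer crosses. At most one gate of the first layer crosses it, and all gates preserve parity. So the final state has the form
$$|\psi_{\rm even}\rangle|\psi'_{\rm even}\rangle+|\psi_{\rm odd}\rangle|\psi'_{\rm odd}\rangle,$$
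with unnormalized vectors of the indicated parities. Given $p_i$, the outcomes on the two sides are therefore independent.

Of two adjacent cuts, the second layer crosses at most one. Hence the law of $p_i$ given the past depends only on the context $(p_{i-2},p_{i-1})$.

For each $i$, query the eight probabilities of $(p_{i-2},p_{i-1},p_i)$, and replace negative answers by zero. Fix a context. Let $w_\pm$ be the true joint probabilities of that context and $p_i=\pm1$, and let $\hat w_\pm$ be the answers. Use the transition probability $r=\hat w_+/(\hat w_++\hat w_-)$, or $r=1/2$ if both answers vanish. Then
$$|w_+-r(w_++w_-)|=|(1-r)(w_+-\hat w_+)-r(w_--\hat w_-)|\le\tau.$$
Couple the true and the learned chain step by step. Summing over four contexts and $n$ steps bounds the total variation error by $4n\tau<\epsilon$. The learned chain can be sampled and evaluated directly. ∎

**Corollary 4:** (Formal version of Informal Theorem 1) *Fix $\epsilon,\delta,\gamma\in(0,1)$ and $C>0$, and let $n^{-C}\le\tau\le\epsilon/4$. Let $q(n,d)$ be the number of queries to $\mathtt{Stat}_\tau$ needed to $(\epsilon,\delta)$-learn $\mathcal M(n,d)$. Then:*

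1. *For $d\le2$ and $\tau\le\epsilon/(5n)$, we have $q(n,d)\le8n$.*
2. *For $3\le d\le n^{1-\gamma}$, we have $\log q(n,d)=\Theta(nd\log n)$.*
3. *For every $d\ge3$,*
$$\Omega\big(n\min(d,n/\log n)\big)\le\log q(n,d)\le O\big(n\min(d,n)\log n\big).$$

*Proof.* The upper bounds are Lemmas 12 and 13. For the lower bounds, apply Corollary 2 with $\beta=\min(1-\epsilon,1-\delta)$, so that $N=\Theta(n)$ and $\ell=\Theta(\log n)$. In the second case, $N/(d\ell)\ge n^{\gamma/2}$ for large $n$. In the third case, apply the corollary at depth $\min(d,\lfloor cN/\ell\rfloor)$. ∎

## 4 Conclusion and Discussion

The statistical query complexity of free fermion distributions jumps from $O(n)$ at depth two to $2^{\Theta(n\log n)}$ at depth three. From there up to depth $n^{1-\gamma}$, exhaustive search is optimal up to a constant factor in the exponent (Corollary 4). In that range the net argument of Lemma 12 works for arbitrary two-qubit gates, so the same tight bound holds for general circuits on a line. In this sense, restricting to match gates does not make learning easier. Learning the density from samples has the same depth threshold, under a worst-case lattice assumption or under LPN (Corollary 3).

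The results have several limits. Near linear depth, our upper and lower exponents differ by a factor $O(\log^2n)$. Corollary 2 needs a tolerance of at least $2^{-c'n}$ for a small constant $c'$, so it does not replace the explicit bound of [Nie23] at tolerance about $2^{-n/3}$. As in [Nie23], the result for samples concerns evaluators. Finally, our ensembles are constructed for the purpose and do not conserve particle number. We therefore make no claim about Haar random match gate circuits, or about the fixed particle number setting of [AG23].
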